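# Speculative Parametric Search and its Application to Convex Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $g$ be a continuous concave function on a polyhedron in $\mathbf{R}^d$, where $d$ and the number of defining inequalities are fixed. Suppose that $g$ is evaluated by a piecewise affine EREW PRAM algorithm in which processor $p$ halts by step $T_p$. We show that $g$ can be maximized deterministically in $O(\sum_p T_p^{d+1})$ time, with unit-cost arithmetic. This carries Cole's speed-up from circuits to arbitrary data-dependent exclusive memory access, and it removes the logarithmic overhead of parametric search when the number of running processors falls quickly. In particular, Lagrangian duals with a fixed number of multipliers can be solved in deterministic linear time for regular subgraph problems on graphs of bounded tree-width and for spanning trees in planar graphs.

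# 1 Introduction

This paper is in three parts. Section 2 gives a new way of simulating a parallel algorithm at an unknown point of $\mathbf{R}^d$, for fixed $d$. Section 3 uses it to maximize concave functions, and Section 4 treats Lagrangian relaxation.

Suppose that a concave function $g$ is evaluated by an algorithm $\mathcal{A}$ that is *piecewise affine*: quantities that depend on the argument are only added, scaled, copied and compared. Cohen and Megiddo [CoMe93], building on [Meg83], maximize $g$ in $O(T^{d+1})$ time if $\mathcal{A}$ takes $T$ sequential steps; see also [NPT92]. If $\mathcal{A}$ takes $D$ steps on $M$ processors and $T=DM$, their bound is $O((D\log M)^dT)$. Agarwala and Fernández-Baca [AgFe93] combined a weighted multidimensional search with Cole's technique [Cole87] to obtain $O((D+\log M)^dT)$ when $\mathcal{A}$ is a circuit of bounded fan-in or fan-out.

That result raises a question: what does a single operation of $\mathcal{A}$ really cost? Their bound charges an operation on the first level as much as one on the last. It also relies on fixed wiring. On a PRAM, a processor that is waiting for a comparison may go on to write anywhere, so it is not clear that any later read can be trusted. Cole's technique has been applied to particular EREW sorting algorithms (see the account in [GoPs13]), but we know of no theorem covering all EREW algorithms.

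Our answer is that, when reads and writes are exclusive, an operation executed in step $t$ costs $O(t^d)$, however the processors communicate. If at most $M_t$ processors are still running in step $t$, then $g$ can be maximized in time

$$O\Big(\sum_t t^dM_t\Big).$$

Here $g$ is continuous, its domain is given by a fixed number of linear inequalities, and arithmetic has unit cost. For one processor this is the sequential bound of Cohen and Megiddo. For $M_t=M$ it is $O(D^dT)$, with no circuit required. For a knockout tournament that finds the least of $n$ affine functions it is $O(n)$, as in Megiddo's linear programming algorithm [Meg84]. If up to $\kappa$ processors may read a cell at once, the bound is multiplied by $\log^d 2\kappa$.

The simulation never waits for a comparison. It runs $\mathcal{A}$ to completion at a trial point, applies weighted search to the comparisons of that one run, and then moves the trial point. The key fact is that a single run predicts all the others, up to a small fraction of its own unresolved weight. The same fact shows that piecewise affine EREW algorithms with polynomially many processors need $\Omega(\log^2 n)$ steps to compute shortest paths.

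Several ingredients are borrowed. Weights that decrease exponentially with depth are Cole's. Fernández-Baca [Fer01] obtained bounds similar to Cole's by following many computation paths at once, and our analysis, though not our algorithm, takes that viewpoint. The slow spread of information on a PRAM is familiar from lower bounds [Snir85, CDR86]. We update runs by change propagation [ABH06]. Making later oracle calls cheaper than earlier ones is the principle of prune-and-search [Meg84].

Our main applications are deterministic $O(n)$ algorithms for two Lagrangian duals with $d$ multipliers. The first concerns regular subgraph problems on graphs of bounded tree-width, for which [AgFe93] gives $O(n\log^d n)$. The second concerns spanning trees in planar graphs. For $d=1$, linear-time algorithms are due to Fernández-Baca and Slutzki [FeSl97a, FeSl97b]. For fixed $d$, Fernández-Baca [Fer00] gave a randomized linear-time framework for certain decomposable problems, including planar spanning trees. What we add in these applications is a worst-case deterministic bound in every fixed dimension.

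# 2 Speculative Simulation

We begin with the model. Time is measured on a unit-cost real RAM, logarithms are binary, and constants may depend on $d$. A *form* is an affine function of $\lambda\in\mathbf{R}^d$, stored as its $d+1$ coefficients. A form is *resolved* on a set $R$ if its sign ($-1$, $0$ or $+1$) is the same at every point of $R$.

Algorithm $\mathcal{A}$ has $M$ processors, a read-only input, and initially blank shared memory cells. A cell, like the state of a processor, holds $O(1)$ words and forms. In step $t$, each processor $p$ does the following.

1. It reads at most one cell, whose address is determined by its state. The state and the value read make up its *view*.
2. From its view it computes a form $h$, called its *test*, and is told the sign of $h(\lambda)$.
3. From its view and this sign it computes a new state, and it writes at most one cell.

These computations take $O(1)$ time. They may use $p$, $t$ and the input, but have no other access to $\lambda$. Within a step, reads precede writes. A processor in the *halted* state stays there, accesses no cell, and has test $0$. We say that $\mathcal{A}$ *computes* $g$ if it leaves in a designated cell a form $f$ with $f(\lambda)=g(\lambda)$. A piecewise affine PRAM algorithm fits this description once its $\lambda$-dependent numbers are represented by forms.

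Let $\mathcal{Q}\subseteq\mathbf{R}^d$ be convex and nonempty. We say that $\mathcal{A}$ has *contention* $\kappa\ge1$ and *profile* $M=M_1\ge\cdots\ge M_D\ge1$ on $\mathcal{Q}$ if the following hold for every $\lambda\in\mathcal{Q}$.

(A1) In each step, each cell is read by at most $\kappa$ processors and written by at most one.

(A2) At most $M_t$ processors are running at the start of step $t$, and all have halted after step $D$.

The numbers $\kappa$ and $M_t$ are given to us. The EREW PRAM is the case $\kappa=1$. Access to the read-only input is unrestricted.

A *sign oracle* for a point $\lambda^*$ returns the sign of $h(\lambda^*)$ for any form $h$. The next result follows by applying Theorem 2 of [AgFe93] a constant number of times, with a single point as the target.

**Theorem 1** *There is a deterministic algorithm* WEIGHTED-SEARCH *that, given $n$ positively weighted forms and a sign oracle for $\lambda^*$, finds the signs at $\lambda^*$ of forms carrying at least $3/4$ of the total weight. It uses $O(1)$ oracle calls and $O(n)$ additional time.*

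A *configuration* consists of the states of all processors and the contents of all cells. The *run* at $\lambda$ is the sequence of configurations together with the signs received. Forms are always compared as coefficient vectors. A run is determined by its signs. Hence there are finitely many runs, and each occurs on a convex subset of $\mathcal{Q}$. Our first result is as follows.

**Theorem 2** *Let $\mathcal{Q}$ be defined by a fixed number of linear inequalities, and let $\mathcal{A}$ satisfy (A1) and (A2) on $\mathcal{Q}$. Given a sign oracle for $\lambda^*\in\mathcal{Q}$, the run at $\lambda^*$ can be found with $O(D\log 2\kappa+\log M)$ oracle calls and $O(\log 2\kappa\cdot\sum_t tM_t)$ additional time.*

The proof occupies Sections 2.1–2.3.

## 2.1 Preliminaries

The *distance* between two configurations is the number of processors and cells at which they differ. We shall use the following observation twice.

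(∗) If two runs are at distance $\delta$ before a step, then at most $\kappa\delta$ processors have different views in that step.

Indeed, such a processor either has different states in the two runs, or reads in both runs a cell at which they differ.

Let $R\subseteq\mathcal{Q}$ be convex and let $x,y\in R$. Divide the segment from $x$ to $y$ into consecutive intervals $I_0,\ldots,I_N$, possibly single points, on each of which the run is constant. Let $V_t$ be the sum over $i$ of the distance after step $t$ between the runs on $I_{i-1}$ and $I_i$. Let $m_t$ be the number of processors whose test in step $t$ *of the run at $x$* is unresolved on $R$.

**Lemma 1** $V_t\le 6\sum_{u=1}^{t}(16\kappa)^{t-u}m_u.$

**Proof:** We have $V_0=0$. Consider step $t$. Let $v_p$ be the number of indices $i$ for which processor $p$ has different views on $I_{i-1}$ and $I_i$. Let $f_p$ be the number for which it has the same view but receives different signs. By (∗), $\sum_p v_p\le\kappa V_{t-1}$.

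The segment consists of $v_p+1$ subsegments on which the view of $p$ is constant. On each of them its test is a fixed form, whose sign changes at most twice. If $v_p\ge1$, it follows that $f_p\le2(v_p+1)\le4v_p$. If $v_p=0$, the test is everywhere the one made at $x$. In that case $f_p\le2$, and $f_p=0$ unless $p$ is counted in $m_t$. Therefore

$$\sum_p(v_p+f_p)\le5\kappa V_{t-1}+2m_t .$$

A processor with the same view and sign in two runs acts identically in both and, as writes are exclusive, creates no difference. Any other processor creates at most three: its state, and the cells it writes in the two runs. Thus

$$V_t\le V_{t-1}+3\sum_p(v_p+f_p)\le16\kappa V_{t-1}+6m_t ,$$

and the lemma follows by induction. □

Put $c=40\kappa$. An *operation* is a pair $(p,t)$, and its *weight* is $c^{-t}$. For any set $S$, let $\Phi(x,S)$ be the total weight of the operations whose tests in the run at $x$ are unresolved on $S$. We do not require $x\in S$. An operation is *altered* if its view or its sign differs between the runs at $x$ and $y$.

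**Lemma 2** *Let $x,y\in R$, where $R\subseteq\mathcal{Q}$ is convex. The altered operations have total weight at most $\frac54\Phi(x,R)$, and for every $S\subseteq R$,*

$$\Phi(y,S)\le\Phi(x,S)+\tfrac14\Phi(x,R)\le\tfrac54\Phi(x,R). \tag{1}$$

**Proof:** By the triangle inequality and (∗), at most $\kappa V_{t-1}$ operations of step $t$ have different views at $x$ and $y$. By Lemma 1, the total weight of the operations with different views is at most

$$\sum_t c^{-t}\kappa V_{t-1}\le\frac{6\kappa}{c}\sum_u c^{-u}m_u\sum_{i\ge0}\Big(\frac{16\kappa}{c}\Big)^i=\frac{6}{40}\cdot\frac53\,\Phi(x,R)=\frac14\Phi(x,R).$$

Every other operation has the same test in both runs. It can therefore be altered only if it is counted in $\Phi(x,R)$, and it is counted in $\Phi(y,S)$ only if it is counted in $\Phi(x,S)$. □

## 2.2 Moving the Trial Point

A *region* is a nonempty set defined by linear equations and strict linear inequalities. Every region we use has $O(1)$ constraints. Thus $O(1)$ time suffices to find a point in it, to decide whether a form is resolved on it, or to maximize a form over its closure.

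We store a run as one *record* for each operation of a running processor. The record holds the view, the sign, the new state and the memory accesses. Records are kept in the following doubly linked lists:

- for each step, its records, and separately those whose new state is not halted;
- for each processor, its records in order of time;
- for each cell, its reads and, separately, its writes, both in order of time.

We say that the store is *ready for* $(R,\phi)$ if it holds the run at some $x\in R$ with $\Phi(x,R)\le\phi$, together with the list $L$ of the operations whose tests are unresolved on $R$. Define

$$B(\phi)=D+\sum_{t=1}^{D}\min\{M_t,\;c^{3t}\phi\}.$$

Step $t$ contributes at most $\min\{M_t,c^t\phi\}$ elements to $L$, so $|L|\le B(\phi)$.

The following procedure repairs the early steps, where few operations change, and executes the remaining steps afresh.

**Algorithm** MOVE

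**Input:** A store ready for $(R,\phi)$, where $R\subseteq\mathcal{Q}$ is a region, and a point $y\in R$.

**Output:** The stored run at $y$ and the list of its operations whose tests are unresolved on $R$.

**Step 1.** Let $s$ be the largest $t\le D$ with $c^{3t}\phi<M_t$, or $0$ if there is none. Delete all records of steps after $s$.

**Step 2.** Create a bucket for each of the steps $1,\ldots,s$, and put each element of $L$ from these steps into its bucket. Empty the buckets in order of time. To process $(p,t)$, compute its view from the records of earlier steps and evaluate the sign of its test at $y$. A missing record stands for a halted processor. If the view and sign agree with the stored ones, do nothing. Otherwise:

**Step 2(a).** Replace, create or delete the record of $(p,t)$, as appropriate. If $t<s$, put $(p,t+1)$ into its bucket.

**Step 2(b).** For each cell written by the old or the new record, put every stored read of that cell in steps $t+1,\ldots,s$ into its bucket.

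**Step 3.** Execute steps $s+1,\ldots,D$ of $\mathcal{A}$ at $y$, storing their records.

**Step 4.** Form the new list $L$ by examining the new records and the surviving elements of the old list.

**Lemma 3** MOVE *is correct and takes $O(B(\phi))$ time. It uses $y$ only to obtain the signs of tests of the run at $y$.*

**Proof:** We show by induction on $t\le s$ that every altered operation $(p,t)$ enters its bucket. It is then recomputed from correct earlier records. There are three cases.

- If its view is unchanged, its test has different signs at $x$ and $y$, so it belongs to $L$.
- If the state of $p$ has changed, then $(p,t-1)$ is altered and Step 2(a) applies.
- Otherwise $p$ reads the same cell in both runs and finds different values. Then an earlier altered operation writes that cell in one of the runs. When that operation was repaired, the old record of $(p,t)$ was still stored, so Step 2(b) applies.

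This proves correctness and the last assertion.

Suppose $s\ge1$. During Step 2, the lists of a processor or a cell have length $O(\kappa s)$. Hence a bucket entry is processed in $O(\kappa s)$ time. Each altered operation is repaired once and creates $O(\kappa s)$ entries. By Lemma 2, steps $1,\ldots,s$ contain $O(c^s\phi)$ altered operations and elements of $L$. Since $\kappa s\le c^s$, the entries are processed in total time $O(c^{3s}\phi)$. By the choice of $s$, the quantity $c^{3s}\phi$ is a term of $B(\phi)$.

In Step 3, the processors still running after step $s$ are available in a list. The content of a cell is given by its last write, and new records are appended to their lists. Each operation thus takes $O(1)$ time. Steps 1 and 3 therefore take $O(D+\sum_{t>s}M_t)=O(B(\phi))$ time. Step 4 takes $O(1)$ time for each new record and each old element of $L$. □

## 2.3 The Simulation Algorithm

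A form $h$ that is unresolved on a region $S$ takes both positive and negative values there, because $S$ is relatively open. It splits $S$ into regions $S^+$, $S^0$ and $S^-$ according to its sign. The region $S^0$ has dimension $\dim S-1$ and lies in the closure of each of the other two.

A *chooser* is a procedure that, given $S$ and $h$, selects one of these three regions. The next algorithm maintains a region $S$. To *ask* a form $h$ means to replace $S$ by the chooser's selection if $h$ is unresolved on $S$, and then to report the sign of $h$ on $S$.

**Algorithm** SHRINK

**Input:** A region $R$ and a nonempty list $\mathcal{H}$ of weighted forms.

**Output:** A region $R'\subseteq R$ with at most $d+1$ constraints.

**Step 1.** Set $S=R$. Run WEIGHTED-SEARCH on $\mathcal{H}$, answering each oracle call by asking the form.

**Step 2.** Ask the coordinate forms $\lambda_1,\ldots,\lambda_d$.

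**Step 3.** Partition $S$ into $O(1)$ regions with at most $d+1$ constraints each. Ask all the forms in their descriptions. Return the part $R'$ that contains the final $S$.

**Lemma 4** SHRINK *makes $O(1)$ calls to the chooser and takes $O(|\mathcal{H}|)$ additional time. The forms of $\mathcal{H}$ that are unresolved on $R'$ carry at most a quarter of the weight.*

**Proof:** The answers given in Step 1 are those of a sign oracle for any point of the resulting $S$. The signs found by WEIGHTED-SEARCH are therefore valid throughout that region, which contains $R'$.

After Step 2, $S$ lies in a closed orthant. The closed cone generated by $\{1\}\times S$ in $\mathbf{R}^{d+1}$ is then pointed and has $O(1)$ facets. A triangulation partitions its relative interior into $O(1)$ relatively open simplicial cones, each defined by $d+1$ equations and strict inequalities. Their sections at first coordinate $1$ give the partition needed in Step 3. All the defining forms are resolved on the final $S$, so it lies within one part. □

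**Algorithm** SIMULATE

**Input:** A region $R\subseteq\mathcal{Q}$, a store ready for $(R,\phi)$, and a chooser.

**Output:** A subregion of $R$ on which the run is constant, and that run.

```
begin
    while L is not empty do begin
        R' ← SHRINK(R, the tests in L with their weights)
        pick y in R' and MOVE to y
        delete from L the operations whose tests are resolved on R'
        R ← R';  φ ← φ/2
    end;
    return R and the stored run
end
```

By Lemma 4 and (1), each iteration gives

$$\Phi(y,R')\le\Phi(x,R')+\tfrac14\Phi(x,R)\le\tfrac12\Phi(x,R).$$

Thus the store remains ready for $(R,\phi)$. Every weight is at least $c^{-D}$, so an iteration can begin only if $\phi\ge c^{-D}$. It takes $O(B(\phi))$ time apart from its $O(1)$ calls to the chooser. When $L$ is empty, induction on the steps shows that every point of $R$ has the stored run.

It remains to add up the costs. Put $J=\lceil d+\log M+D\log c\rceil$.

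**Lemma 5** *For every fixed $k\ge1$,*

$$\sum_{j=0}^{J}(j+1)^{k-1}B(2^{-j}M)=O\Big(\log^k 2\kappa\cdot\sum_t t^kM_t\Big).$$

**Proof:** Write $W=\sum_t t^kM_t$. Both $M$ and $D^{k+1}$ are $O(W)$, and $\log c=O(\log2\kappa)$. The term $D$ of $B$ contributes $O(DJ^k)$. This is within the bound, since $D\log^kM\le D^{k+1}+\log^{k+1}M=O(W)$.

Let $j_t=\lceil3t\log c+\log(M/M_t)\rceil$. Then

$$\min\{M_t,\,c^{3t}2^{-j}M\}\le M_t\min\{1,2^{j_t-j}\},$$

so step $t$ contributes $O(M_tj_t^k)$. It now suffices to show that $\sum_tM_t\log^k(M/M_t)=O(W)$. If $M_t\ge2^{-t}M$, the $t$th term is at most $t^kM_t$. Otherwise it is $O(\sqrt{MM_t})=O(2^{-t/2}M)$, and these terms sum to $O(M)$. □

**Proof of Theorem 2:** Querying the forms that define $\mathcal{Q}$ gives a region $R\subseteq\mathcal{Q}$ containing $\lambda^*$. Run $\mathcal{A}$ at any point of $R$, in $O(\sum_tM_t)$ time. Since $\sum_tc^{-t}M_t\le M$, this makes the store ready for $(R,M)$. Call SIMULATE with the chooser that selects the part containing $\lambda^*$. The final region contains $\lambda^*$, and there are at most $J+1$ iterations. The time bound is Lemma 5 with $k=1$. □

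## 2.4 The Role of Contention

The number of oracle calls in Theorem 2 is optimal up to a constant factor for all $D\ge2$ and $1\le\kappa\le M$, even when $\mathcal{Q}=[0,1]$. To see this, note that distinguishing $N$ runs requires $\log_3N$ calls, and consider the following algorithms.

- If processor $p$ tests $M\lambda-p$, there are at least $M$ runs.
- A single processor doing bisection has at least $2^D$ runs.
- For $\kappa\ge2$, let a cell hold an integer $q$, initially $0$. In the $i$th pair of steps, processors $a=0,\ldots,\kappa-1$ read $q$ and check whether $\kappa q+a\le\kappa^i\lambda<\kappa q+a+1$. At most one succeeds, and it writes $\kappa q+a$. For $\lambda<1$ this computes $\lfloor\kappa^i\lambda\rfloor$, so there are at least $\kappa^{\lfloor D/2\rfloor}$ runs.

In particular, with unrestricted concurrent reads, finding the run can require the $\Omega(D\log M)$ calls of Megiddo's original method.

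Lemma 1 also limits what exclusive-read algorithms can compute.

**Theorem 3** *A function computed by an algorithm satisfying (A1) and (A2) has at most $M(16\kappa)^D$ affine pieces along any segment in $\mathcal{Q}$. Consequently, an EREW algorithm with $n^{o(\log n)}$ processors that is piecewise affine in the real edge weights needs $\Omega(\log^2n)$ steps to compute the source-to-sink distance in $n$-vertex planar acyclic digraphs.*

**Proof:** The output cell changes at most $V_D$ times along the segment. As $m_u\le M$, Lemma 1 gives $1+V_D\le M(16\kappa)^D$.

Gajjar and Radhakrishnan [GaRa19], extending work of Carstensen and of Mulmuley and Shah [MuSh01], construct $n$-vertex planar acyclic digraphs with weights affine in one parameter for which the distance has $n^{\Omega(\log n)}$ pieces. Substituting these weights into the algorithm yields $16^DM\ge n^{\Omega(\log n)}$. □

Repeated matrix squaring attains this bound. The $\Omega(\log n)$ bound of [MuSh01] is incomparable with ours, since it holds for a more powerful machine.

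# 3 Convex Optimization in Fixed Dimension

Let $\mathcal{Q}\subseteq\mathbf{R}^d$ be a nonempty closed polyhedron defined by a fixed number of inequalities. A continuous concave function on $\mathcal{Q}$ with finitely many affine pieces is the lower envelope of a finite set $\mathcal{F}$ of forms. We therefore write $g=\min_{f\in\mathcal{F}}f$ and regard $g$ as defined on all of $\mathbf{R}^d$. The set $\mathcal{F}$ is used only in the analysis. Our main result is the following.

**Theorem 4** *Suppose that $g$ is computed on $\mathcal{Q}$ by an algorithm with contention $\kappa$ and profile $M_1,\ldots,M_D$. Then we can find a maximizer of $g$ on $\mathcal{Q}$ and its value, or determine that $g$ is unbounded above, in deterministic time*

$$O\Big(\log^d2\kappa\cdot\sum_{t=1}^{D}t^dM_t\Big).$$

*In particular, if $\kappa=1$ and processor $p$ always halts by a given step $T_p$, the time is $O(\sum_pT_p^{d+1})$.*

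The second statement follows from the first on taking $M_t=|\{p:T_p\ge t\}|$.

## 3.1 The Basic Scheme

Procedure MAXIMIZE$(R,\phi)$ starts with a store ready for $(R,\phi)$ and maximizes $g$ over the closure of the region $R$. It calls SIMULATE with a chooser, described below, that preserves the supremum of $g$. The region $R'$ returned by SHRINK lies between the last region chosen and $R$, so it has the same supremum as $R$.

When SIMULATE stops, $g$ agrees with the stored output form on the final region and, by continuity, on its closure. MAXIMIZE solves the resulting linear program of constant size.

To solve the original problem, let $R$ be the relative interior of $\mathcal{Q}$, run $\mathcal{A}$ at a point of $R$, and call MAXIMIZE$(R,M)$.

## 3.2 Implementing the Chooser

As in [Meg84], we first optimize on the hyperplane and then look for a direction of ascent. The point that needs care is that both recursive calls must inherit the stored run, since starting afresh would be too expensive.

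Let $h$ be unresolved on a region $S\subseteq R$. Suppose that $z$ maximizes $g$ on the closure of $S^0$. For any $\lambda$, write $\lambda_\epsilon=z+\epsilon(\lambda-z)$. We *localize* at $z$ as follows.

- The region $S^z$ is obtained from $S$ by dropping the inequalities that are not tight at $z$. It is a cone with apex $z$, it contains $S$, and it has the same affine hull as $S$. If $\lambda\in S^z$, then $\lambda_\epsilon\in S$ for all small $\epsilon>0$.
- The function $g^z$ is the minimum of those $f\in\mathcal{F}$ with $f(z)=g(z)$.
- For a form $f$, let $f^z=f$ if $f(z)=0$, and let $f^z$ be the constant $f(z)$ otherwise. Algorithm $\mathcal{A}^z$ is $\mathcal{A}$ with every test $f$ replaced by $f^z$.

For each $\lambda$ and all small $\epsilon>0$, we have

$$g(\lambda_\epsilon)=(1-\epsilon)g(z)+\epsilon g^z(\lambda). \tag{2}$$

**Lemma 6** *For $\lambda\in S^z$, the run of $\mathcal{A}^z$ at $\lambda$ equals the run of $\mathcal{A}$ at $\lambda_\epsilon$ for all small $\epsilon>0$. On $S^z$, algorithm $\mathcal{A}^z$ computes $g^z$ and has the contention and profile of $\mathcal{A}$. Moreover, if $f^z$ is unresolved on $S^z$, then $f$ is unresolved on $S$.*

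**Proof:** For small $\epsilon$, the numbers $f(\lambda_\epsilon)$ and $f^z(\lambda)$ have the same sign. Only finitely many tests occur, so the runs agree. Since $\lambda_\epsilon\in S$, conditions (A1) and (A2) carry over. If $f$ is the output form of this run, then $(1-\epsilon)f(z)+\epsilon f(\lambda)=g(\lambda_\epsilon)$ for all small $\epsilon$. Comparison with (2) gives $f(\lambda)=g^z(\lambda)$. Finally, if $f^z$ has different signs at $\lambda,\mu\in S^z$, then $f$ has different signs at $\lambda_\epsilon,\mu_\epsilon\in S$. □

Fix $y\in S^+$ and let $U=\{\lambda\in S^z:h(\lambda)=h(y)\}$. This is a region of dimension $\dim S-1$ that contains $y$.

**Lemma 7** *If $\sup_Ug^z>g(z)$, then $\sup_Sg=\sup_{S^+}g$. Otherwise $\sup_Sg=\sup_{S^-}g$.*

**Proof:** Note that $h(z)=0$. Suppose that $g^z(\lambda)>g(z)$ for some $\lambda\in U$. For small $\epsilon$, the point $\lambda_\epsilon$ lies in $S^+$, and by (2) its value exceeds $g(z)$. If some point of $S^-$ also had value above $g(z)$, concavity would give such a point in $S^0$, contrary to the choice of $z$. This proves the first assertion.

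Now suppose that $\sup_Ug^z\le g(z)$, and let $\lambda\in S^+$. The ray from $z$ through $\lambda$ meets $U$ at a point other than $z$. The function $g^z$ is affine along this ray and equals $g(z)$ at $z$. Hence $g(\lambda)\le g^z(\lambda)\le g(z)$. So $g\le g(z)$ on $S^+\cup S^0$. Since $z$ is in the closure of $S^-$, the second assertion follows. □

**Algorithm** CHOOSE

**Input:** A store ready for $(R,\phi)$, a region $S\subseteq R$, and a form $h$ unresolved on $S$.

**Output:** One of $S^+$ and $S^-$, on which $g$ has the same supremum as on $S$.

**Step 1.** MOVE to a point of $S^0$, and keep in $L$ only the operations whose tests are unresolved on $S^0$. Call MAXIMIZE$(S^0,2\phi)$. Restore the store to its state on entry.

**Step 2.** If $g$ is unbounded on $S^0$, return $S^+$. Otherwise let $z$ be the maximizer found, pick $y\in S^+$, and form $U$.

**Step 3.** MOVE to $y_\epsilon$, for a sufficiently small $\epsilon>0$. Regard the result as the run of $\mathcal{A}^z$ at $y$, and keep in $L$ only the operations whose localized tests are unresolved on $U$. Call MAXIMIZE$(U,2\phi)$ for $\mathcal{A}^z$ and $g^z$. Restore the store.

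**Step 4.** Return $S^+$ if $\sup_Ug^z>g(z)$, and $S^-$ otherwise.

Step 2 is correct because $S^0$ lies in the closure of $S^+$, and Step 4 is correct by Lemma 7.

The number $\epsilon$ is never computed. By Lemma 3, MOVE needs only the signs of tests $f$ at $y_\epsilon$, and these are the signs of $f^z(y)$. Passing to $\mathcal{A}^z$ changes no record, since tests are recomputed from views when needed. Localizations nest at most $d$ deep, so a test still takes $O(1)$ time.

The store is ready for both recursive calls. In Step 1 this follows from (1). In Step 3, Lemma 6 shows that every operation whose localized test is unresolved on $U$ appears in the list produced by MOVE. By (1), that list has weight at most $\frac54\phi$.

To restore the store, we log all changes and undo them. As the recursion has depth at most $d$, this costs a constant factor. The bounded depth, together with Step 3 of SHRINK, also ensures that all regions have $O(1)$ constraints.

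## 3.3 The Running Time

**Proof of Theorem 4:** Correctness follows by induction on $\dim R$. In dimension $0$ the list $L$ is empty and no recursive call is made.

Apart from the initial run, which takes $O(\sum_tM_t)$ time, we charge all work to iterations of the loop in SIMULATE. An iteration with parameter $\phi$ makes $O(1)$ recursive calls. It costs $O(B(\phi))$, including the preparation of these calls but excluding the iterations inside them.

Iterations occur only at nesting levels $\ell=0,\ldots,d-1$. Number the iterations of each call from $0$. Consider an iteration at level $\ell$ with number $j_\ell$, nested inside iterations numbered $j_0,\ldots,j_{\ell-1}$, and put $j=j_0+\cdots+j_\ell$. Its parameter is $\phi=2^{\ell-j}M$. Since $\phi\ge c^{-D}$, we have $j\le J$. Also $B(\phi)\le2^dB(2^{-j}M)$.

Only $O(1)$ iterations share a tuple $(j_0,\ldots,j_\ell)$, so $O((j+1)^{d-1})$ iterations share a value of $j$. Their total cost is therefore

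$$O\Big(\sum_{j=0}^{J}(j+1)^{d-1}B(2^{-j}M)\Big),$$

and Lemma 5 with $k=d$ completes the proof. □

The theorem counts arithmetic operations. We have not bounded the lengths of the intermediate numbers, and we do not claim that the exponent $d$ is best possible.

For an example with data-dependent access, let $A(\lambda)$ be an $n\times n$ matrix of forms, each obtainable in $O(1)$ time, that is Monge for every $\lambda\in\mathcal{Q}$. Its row minima can be found in $O(\log n)$ steps by $n$ EREW processors [AtKo92], and the entries inspected depend on earlier comparisons. Theorem 4 maximizes the sum of the row minima in $O(n\log^{d+1}n)$ time. The Cohen–Megiddo bound for the same evaluation algorithm is $O(n\log^{2d+1}n)$.

# 4 Solving Lagrangian Duals in Linear Time

Let $X$ be a finite nonempty family of solutions. Each $H\in X$ has a cost $w(H)$ and a size vector $s(H)\in\mathbf{R}^d$, both additive over its elements. Relaxing the constraints $s(H)\le b$ leads to the Lagrangian dual

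$$\sup_{\lambda\ge0}Z(\lambda),\qquad Z(\lambda)=\min_{H\in X}\{w(H)+\lambda^T(s(H)-b)\}. \tag{3}$$

The function $Z$ is a lower envelope of forms. By Theorem 4, problem (3) can be solved in $O(n)$ time whenever $Z$ has a piecewise affine EREW evaluation algorithm of the following kind.

(L) The algorithm works in phases $j=1,2,\ldots$. Phase $j$ lasts $O(j^a)$ steps and uses only the first $O(\rho^jn)$ processors, for constants $a\ge0$ and $\rho<1$.

Indeed, let each processor halt after the last phase that uses it. Phase $j$ ends by step $O(j^{a+1})$, so

$$\sum_pT_p^{d+1}=O\Big(n\sum_j\rho^jj^{(a+1)(d+1)}\Big)=O(n).$$

Linear-time preprocessing that does not involve $\lambda$ may be done sequentially, with its results placed in the read-only input.

## 4.1 Subgraph Problems on Graphs of Bounded Tree-Width

Let $X$ consist of the subgraphs of $G$ with a fixed property that is *regular* in the sense of [BLW87]. Examples are dominating sets, vertex covers and Hamiltonian cycles.

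**Theorem 5** *For fixed $d$, a fixed regular property, and $n$-vertex graphs of bounded tree-width, problem (3) can be solved in deterministic $O(n)$ time.*

**Proof:** We use the standard dynamic program [BLW87], which can be set up in linear time from a tree decomposition [Bod96]. It consists of a full binary tree with $O(n)$ nodes and a vector $z_v$ of fixed length at each node $v$. The entries at the leaves are forms or $\infty$. A node $v$ with children $u$ and $u'$ satisfies

$$z_v(k)=\min_{i,i'}\{z_u(i)+z_{u'}(i')+a_v(i,i',k)\},$$

where each $a_v(i,i',k)$ is a form or $\infty$. The value $Z(\lambda)+\lambda^Tb$ is the least of certain entries at the root.

We evaluate the tree by contraction [ADKP89]. Give each non-root node a min-plus matrix, initially the identity, which is applied to its vector before its parent uses it. Suppose that $u$ is a leaf with non-root parent $v$ and sibling $u'$. Since $z_u$ is known, the vector passed upward by $v$ is a min-plus linear function of $z_{u'}$. We can therefore remove $u$ and $v$, and update the matrix of $u'$, with $O(1)$ additions and comparisons.

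Each such triple $\{u,v,u'\}$ meets $O(1)$ others. Hence a maximal set of disjoint triples removes a constant fraction of the nodes, until $O(1)$ nodes remain. The sets of triples do not depend on $\lambda$ and are found greedily in $O(n)$ total time. Processing one set in each phase, with one processor for each triple, gives (L) with $a=0$. □

## 4.2 Spanning Trees in Planar Graphs

Now let $X$ be the set of spanning trees of $G$. This is the graphic case of the matroidal knapsack problem studied in [AgFe93].

**Theorem 6** *For fixed $d$ and a connected simple planar graph with $n$ vertices, problem (3) for spanning trees can be solved in deterministic $O(n)$ time.*

**Proof:** Let $r_j=2^jr_0$ for a suitable constant $r_0$. Triangulate $G$, apply the linear-time recursive division algorithm of [KMS13], and assign each original edge to one smallest region containing it. This gives nested partitions of the edges into *pieces*. At level $j$ there are $O(n/r_j)$ pieces, each with $O(r_j)$ edges and $O(\sqrt{r_j})$ *boundary* vertices, that is, vertices shared with other pieces. The last level has a single piece.

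In phase $j$ we compress each piece of level $j$, as in [EGIS96, FeSl97b]. Start with the union of its compressed subpieces, or with its own edges if $j=1$, and keep only a minimum spanning forest. Then, as long as some non-boundary vertex has degree one or two, contract a lightest edge at that vertex and add its weight to a total kept for the piece. This total also includes the totals of the subpieces.

By the cycle and cut rules, the sum of the totals and the minimum spanning tree weight of the remaining graph does not change. The compressed forest has $O(\sqrt{r_j})$ edges, since all its vertices of degree one or two are boundary vertices. At the last level nothing remains, and the total is $Z(\lambda)+\lambda^Tb$.

A piece of level $j$ receives $O(r_j)$ edges. With one processor for each edge, its minimum spanning forest can be found in $\log^{O(1)}r_j=j^{O(1)}$ EREW steps [CHL01]. The contractions amount to contracting all edges that lie on no path between boundary vertices, and then all but a heaviest edge on each maximal path whose inner vertices are non-boundary vertices of degree two. Standard tree contraction and list ranking do this within the same bounds [JaJa92]. Weights are only added and compared.

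The pieces of level $j$ receive $O(n2^{-j/2})$ edges in all, and processors can be allocated in advance from the size bounds. Thus (L) holds. □
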